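\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mcf}{\mathcal F}
\newcommand{\mcw}{\mathcal W}
\newcommand{\mcb}{\mathcal B}
\newcommand{\mct}{\mathcal T}
\newcommand{\mcj}{\mathcal J}
\newcommand{\incgraph}{G_{1,2}}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\vcd}{VC-dim}
\DeclareMathOperator{\fvcd}{fVC-dim}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\sh}{sh}

\begin{document}

\centerline{\Large\bf Lower bounds for the density of subgraphs of halved cubes}

\bigskip\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
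\end{center}
{\footnotesize {\bf Abstract.}
The 1-inclusion graph of a set family of VC-dimension $d$ has at most $d$ edges per vertex. Chepoi, Labourel, and Ratel asked whether an induced subgraph of a halved cube with VC-dimension $d$ and clique number $\omega$ has $O(d\omega)$ edges per vertex. Products of block graphs and Johnson graphs both suggest $d\omega/2$ as the exact bound.

In this note, we show that $d\omega/2$ can be exceeded by a term of order $d\sqrt\omega$. For $\omega\ge3$ and $d\ge 2000\,\omega$, we construct isometric subgraphs of Johnson graphs with VC-dimension at most $d$, clique number $\omega$, and density at least $d\big(\frac{\omega-1}{2}+\frac{\sqrt{\omega-1}}{20}\big)$. The condition on $d$ is optimal up to a constant factor: for $d\le\omega/40$, the density is always at most $d\big(\frac\omega2+O(\log\omega)\big)$. A second construction, based on a fractional version of the VC-dimension, exceeds $d\omega/2$ for every $\omega\ge 3$ once $d$ is large enough. A general upper bound $d\big(\frac\omega2+O(\omega^{2/3})\big)$ shows that only the second-order term can still be improved. Its exact order and the case $\omega=2$ remain open.
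\par}

\section{Introduction}

Let $\mcs$ be a nonempty family of subsets of a finite set $X$. Its {\it 1-inclusion graph} $G_1(\mcs)$ joins two members that differ in one element, and its {\it 1,2-inclusion graph} $\incgraph(\mcs)$ joins two members that differ in one or two elements. The {\it density} of a graph $G=(V,E)$ is $\dens(G):=|E|/|V|$. A theorem of Haussler, Littlestone, and Warmuth \cite{HaLiWa}, basic in learning theory, bounds the density of $G_1(\mcs)$ by the VC-dimension of $\mcs$. No function of the VC-dimension alone bounds the density of $\incgraph(\mcs)$, since the singletons form a clique. Chepoi, Labourel, and Ratel \cite{ChLaRa} therefore introduced the clique-VC-dimension and obtained a bound quadratic in that parameter. As a possible improvement, they asked whether $\dens(\incgraph(\mcs))=O(d\omega)$, where $d$ is the usual VC-dimension and $\omega$ is the clique number \cite[Question 2]{ChLaRa}.

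We study how far such an improvement can go. Call $\mcs$ {\it even} if any two members have a symmetric difference of even size. The 1,2-inclusion graphs of even families are the induced subgraphs of halved cubes. For integers $d\ge1$ and $\omega\ge2$, set
$$
f(d,\omega):=\sup\big\{\dens(\incgraph(\mcs)) : \mcs \text{ is even},\ \vcd(\mcs)\le d,\ \omega(\incgraph(\mcs))\le\omega\big\}.
$$
Allowing arbitrary families would increase this supremum by at most $d$ (Remark \ref{rem-parity}).

The natural candidate for $f(d,\omega)$ is $d\omega/2$. Products of $d$ block graphs come arbitrarily close to this value, Johnson graphs have density $d(\omega-1)/2$, and for $\omega=2$ the candidate is the bound $d$ of \cite{HaLiWa}. Our main result shows that, for large $\omega$, it is too small by a term of order at least $d\sqrt\omega$.

\begin{theorem}\label{thm-main}
Let $\omega\ge3$ and $d\ge2000\,\omega$. There is a family $\mcs$ of sets of equal size with $\vcd(\mcs)\le d$ such that $\incgraph(\mcs)=(V,E)$ is an isometric subgraph of a Johnson graph, has clique number $\omega$, and satisfies
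$$
\frac{|E|}{|V|}\ge d\left(\frac{\omega-1}{2}+\frac{\sqrt{\omega-1}}{20}\right).
$$
\end{theorem}

This exceeds $d\omega/2$ when $\omega>101$. A different construction handles every clique number from three on.

\begin{theorem}\label{thm-small}
For every $\omega\ge3$, the limit $c_\omega:=\lim_{d\to\infty}f(d,\omega)/d$ exists and
$$
c_\omega\ge\frac\omega2\left(1+\frac1{\omega^2+\omega-1}\right).
$$
In particular, $c_3\ge 18/11$.
\end{theorem}

Two upper bounds show how much room these constructions leave. By the first, the leading term in Theorem \ref{thm-main} is correct as $\omega\to\infty$, and the question of \cite{ChLaRa} has a positive answer. By the second, an excess of order $d\sqrt\omega$ requires $d$ to be at least proportional to $\omega$.

\begin{theorem}\label{thm-upper}
Let $d\ge1$ and $\omega\ge2$. Then:
\begin{itemize}
\item[(i)] $f(d,\omega)\le d\,(\frac\omega2+4\omega^{2/3})$;
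\item[(ii)] if $d\le\omega/40$, then $f(d,\omega)\le d\,(\frac\omega2+250\ln\omega)$.
\end{itemize}
\end{theorem}

\section{Related work}

\subsection{The inequality $\frac{|E|}{|V|}\le\vcd(\mcs)$ and its weighted form}
The {\it trace} of a set $S$ on $Y\subseteq X$ is $S\cap Y$. A family $\mcs$ {\it shatters} $Y$ if every subset of $Y$ is the trace of a member of $\mcs$. We write $\sh(\mcs)$ for the collection of shattered sets and $\vcd(\mcs)$ for their maximum size.

\begin{theorem}[\cite{HaLiWa}]\label{thm-hlw}
For every set family $\mcs$, the graph $G_1(\mcs)$ has at most $\vcd(\mcs)\,|\mcs|$ edges.
\end{theorem}

Give the members of $\mcs$ positive integer weights $w(S)$. Applying Theorem \ref{thm-hlw} to each subfamily $\{S:w(S)\ge k\}$ and summing over $k\ge1$, we obtain
\begin{equation}\label{eq-weighted}
\sum_{SS'\in E(G_1(\mcs))}\min\{w(S),w(S')\}\le\vcd(\mcs)\sum_{S\in\mcs}w(S).
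\end{equation}
Haussler \cite{Hau} proved his packing theorem by applying such an inequality to the traces on a random set, weighted by their multiplicities. Our proof of Theorem \ref{thm-upper} uses his device, and part (i) is a direct adaptation of it.

\subsection{Other results}
For 1-inclusion graphs, the extremal problem is solved: Rubinstein, Bartlett, and Rubinstein \cite{RuBaRu} showed that, for a fixed ground set, the sets of size at most $d$ form a densest family of VC-dimension $d$. For larger alphabets, Pabbaraju \cite{Pab} recently bounded the density of the one-inclusion hypergraph by the DS-dimension. In both settings, the bound suggested by the standard examples is valid. Theorems \ref{thm-main} and \ref{thm-small} show that halved cubes behave differently. We know of no earlier lower bound on $f(d,\omega)$ above $d\omega/2$.

Our constructions build on familiar ideas. The first modifies the standard fact that a Hamming ball of radius $t$ has VC-dimension at most $t$. The second uses typical sequences, as in the method of types \cite{Csi}, and a linear program modeled on Pajor's inequality $|\sh(\mcs)|\ge|\mcs|$ \cite{Paj}. Hu, Weinberger, and Shayevitz \cite{HuWeSh} also controlled the VC-dimension by restricting the type of a binary word, in order to construct large codes.

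\section{Preliminaries}

\subsection{Even families and Johnson graphs}
In \cite{ChLaRa}, a family is even if all its members have even size. Our definition also allows all sizes to be odd. This makes no difference, because replacing each member $S$ by $S\triangle\{e\}$, for a fixed element $e$, preserves the graph and the VC-dimension. We write $\dens(\mcs)$ and $\omega(\mcs)$ for the density and the clique number of $\incgraph(\mcs)$.

\begin{remark}\label{rem-parity}
Splitting an arbitrary family $\mcs$ by parity gives at most two even families, and the edges between them are the edges of $G_1(\mcs)$. If $\vcd(\mcs)\le d$ and $\omega(\mcs)\le\omega$, then Theorem \ref{thm-hlw} yields $\dens(\mcs)\le f(d,\omega)+d$.
\end{remark}

Let $\mcj(r,m)$ be the family of all $r$-subsets of an $m$-set, where $1\le r\le m/2$. Its 1,2-inclusion graph is the {\it Johnson graph}, which is regular of degree $r(m-r)$. The members of a clique have $r-1$ common elements or lie in a common $(r+1)$-set. Hence
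$$
\vcd(\mcj(r,m))=r,\qquad \omega(\mcj(r,m))=m-r+1,\qquad \dens(\mcj(r,m))=\frac{r(m-r)}2 .
$$
A family of sets of equal size is {\it isometric} if any two members $S,S'$ are joined in its 1,2-inclusion graph by a path of length $|S\triangle S'|/2$.

\subsection{Products}
The {\it product} of two families on disjoint ground sets is $\mcs_1\times\mcs_2:=\{S_1\cup S_2: S_1\in\mcs_1,\ S_2\in\mcs_2\}$. We write $\mcf^N$ for the product of $N$ disjoint copies of $\mcf$, and call the $N$ copies of the ground set {\it blocks}. A subset $S$ of their union is identified with the sequence $(S_1,\ldots,S_N)$ of its traces on the blocks.

\begin{lemma}\label{lem-product}
If $\mcs_1$ and $\mcs_2$ are even, then so is $\mcs_1\times\mcs_2$, and its 1,2-inclusion graph is the Cartesian product of those of the factors. Under this operation, densities add, VC-dimensions add, and the clique number is the larger of the two clique numbers. A product of isometric families is isometric.
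\end{lemma}

\begin{proof}
Two sets that differ in both factors differ in at least four elements. This identifies the graph, and the claims on density, cliques, and isometry are standard properties of Cartesian products. A set is shattered by the product exactly when each of its two parts is shattered by the corresponding factor.
\end{proof}

Thus $f(d+d',\omega)\ge f(d,\omega)+f(d',\omega)$. By Fekete's lemma, $c_\omega$ exists for every $\omega\ge2$ and equals $\sup_d f(d,\omega)/d$. It is finite by Theorem \ref{thm-upper}(i), whose proof does not depend on our constructions.

\begin{example}\label{ex-block}
The family $\{\varnothing\}\cup\{\{e_i,e_{ij}\}:1\le i\le k,\ 1\le j<\omega\}$ is essentially that of \cite[Example 3]{ChLaRa}. Its graph consists of $k$ cliques of size $\omega$ with one common vertex, so its density tends to $\omega/2$ as $k\to\infty$. A shattered pair would have to be a member $\{e_i,e_{ij}\}$, but the trace $\{e_{ij}\}$ is missing. So the VC-dimension is $1$, and Lemma \ref{lem-product} gives $f(d,\omega)\ge d\omega/2$.
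\end{example}

\subsection{Choosing a cut-off}
Both constructions discard part of a large product. The following lemma chooses a cut-off at which few edges are lost.

\begin{lemma}\label{lem-cutoff}
Let $V_0\subseteq\cdots\subseteq V_L$ be nonempty sets of vertices of a graph $G$, with $L\ge1$ and $|V_0|\ge|V_L|/2$. Suppose that each vertex of $V_L$ has degree at least $\delta$ in $G$, and that $V_i$ contains all neighbors of $V_{i-1}$ for $1\le i\le L$. Then some $V_i$ induces a subgraph of density at least $(1-1/L)\,\delta/2$.
\end{lemma}

\begin{proof}
The product of the $L$ ratios $|V_{i-1}|/|V_i|$ is at least $1/2$, so one of them is at least $2^{-1/L}\ge1-1/L$. For this $i$, the degrees in the subgraph induced by $V_i$ sum to at least $\delta|V_{i-1}|$.
\end{proof}

\section{The fractional VC-dimension}

By Lemma \ref{lem-product}, taking powers does not change the ratio of density to VC-dimension. However, shattering a large set in $\mcf^N$ may require members in which the sets of $\mcf$ occur with atypical frequencies. Deleting those members hardly affects the density. We now define a parameter that bounds the VC-dimension per block of what remains.

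Let $\mcf\subseteq2^X$. A probability distribution $\lambda$ on $\sh(\mcf)$ is {\it admissible} if
\begin{equation}\label{eq-admissible}
\lambda(\sh(\mcw))\ge\frac{|\mcw|}{|\mcf|}\qquad\text{for every nonempty }\mcw\subseteq\mcf.
\end{equation}
The point mass at $\varnothing$ is admissible, and the admissible distributions form a polytope. The {\it fractional VC-dimension} of $\mcf$ is
$$
\fvcd(\mcf):=\max\Big\{\sum_{Y}\lambda(Y)\,|Y| : \lambda\text{ is admissible}\Big\}.
$$
Clearly $\fvcd(\mcf)\le\vcd(\mcf)$. In the examples, $\lambda$ is admissible and $\lambda_k$ is the total mass of the sets of size $k$.

\begin{example}
Let $\mcf=2^X$ and $e\in X$. Condition \eqref{eq-admissible}, for the subfamily of sets avoiding $e$, shows that the sets containing $e$ have total mass at most $1/2$. Summing over $e$ gives $\fvcd(2^X)\le|X|/2$.
\end{example}

\begin{example}\label{ex-pairs}
Let $\omega\ge3$, let $\mcf=\mcj(2,\omega+1)$, and put $n:=|\mcf|=\omega(\omega+1)/2$. This family has VC-dimension $2$, clique number $\omega$, and density $\omega-1$. A single member shatters only $\varnothing$, so $\lambda_0\ge1/n$. The $\omega$ pairs containing a given element $e$ shatter only $\varnothing$ and the singletons other than $\{e\}$. Averaging \eqref{eq-admissible} over these $\omega+1$ subfamilies, we get $\lambda_0+\frac{\omega}{\omega+1}\lambda_1\ge\omega/n$. Consequently,
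$$
2\lambda_0+\lambda_1=\frac{\omega+1}{\omega}\Big(\lambda_0+\frac{\omega}{\omega+1}\lambda_1\Big)+\frac{\omega-1}{\omega}\lambda_0\ge\frac1n\Big(\omega+2-\frac1\omega\Big).
$$
The mean size of a set under $\lambda$ is $2-2\lambda_0-\lambda_1$. Therefore
$$
\fvcd(\mcj(2,\omega+1))\le\frac{\omega^2-2+1/\omega}{n}=\frac{2(\omega-1)(\omega^2+\omega-1)}{\omega^2(\omega+1)}.
$$
For $\omega=3$, the graph is the octahedron and this bound equals $11/9$.
\end{example}

\section{Proofs of Theorems \ref{thm-main} and \ref{thm-small}}

For Theorem \ref{thm-main}, we use two restrictions on a shattered set in a power of $\mcj(r,2r)$. Its part in each block has size at most $r$, and it is no larger than the distance, in that block, from a fixed center to a suitable member. For a random member, this distance has mean $r$, so neither restriction alone gives a gain. The distance fluctuates, however, and the minimum of the two bounds has mean $r-\Theta(\sqrt r)$. For Theorem \ref{thm-small}, we turn the bound of Example \ref{ex-pairs} into a bound on the usual VC-dimension.

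\subsection{Truncated balls}
Fix $r\ge2$, $N\ge1$, and a set $A\in\mcj(r,2r)$. For $F\in\mcj(r,2r)$, let $h(F):=\min\{|F\triangle A|,r\}$. The {\it truncated ball} of real radius $t\ge0$ is
$$
\mcb(t):=\Big\{(S_1,\ldots,S_N)\in\mcj(r,2r)^N:\ \sum_{k=1}^Nh(S_k)\le t\Big\}.
$$

\begin{lemma}\label{lem-ball}
The family $\mcb(t)$ is isometric and $\vcd(\mcb(t))\le t$.
\end{lemma}

\begin{proof}
Let $Y=(Y_1,\ldots,Y_N)$ be shattered by $\mcb(t)$. Some member contains $Y$, so $|Y_k|\le r$ for all $k$. There is also a member $S$ with $S_k\cap Y_k=Y_k\setminus A$ for all $k$. Then $Y_k\subseteq S_k\triangle A$, whence $|Y_k|\le h(S_k)$. Summing over $k$ gives $|Y|\le t$.

Now let $S,S'\in\mcb(t)$. In block $k$, list each of the equally large sets $S_k\setminus S'_k$ and $S'_k\setminus S_k$ with the elements of $A$ first. For $i=1,2,\ldots$, exchange the $i$th element of the first list for the $i$th element of the second. All exchanges that alter the size of the intersection with $A$ alter it in the same direction. We thus obtain a shortest path from $S_k$ to $S'_k$ along which $h$ is monotone. Follow these paths first in the blocks with $h(S'_k)\le h(S_k)$, and then in the other blocks. The sum of the values of $h$ is first nonincreasing and then nondecreasing, so it never exceeds $t$. The resulting path lies in $\mcb(t)$ and has length $|S\triangle S'|/2$.
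\end{proof}

\begin{lemma}\label{lem-moments}
If $F$ is uniformly distributed on $\mcj(r,2r)$, then $h(F)$ has variance at most $r/2$ and mean $r-a_r$, where
$$
a_r=r\binom{r-1}{\lfloor r/2\rfloor}^{2}\Big/\binom{2r}{r}\ \ge\ \frac{\sqrt r}{5}.
$$
\end{lemma}

\begin{proof}
The variable $|F\setminus A|$ is hypergeometric. It takes the value $j$ with probability $\binom rj^2/\binom{2r}r$ and has variance $r^2/(4(2r-1))$. Hence $\xi:=|F\triangle A|-r=2|F\setminus A|-r$ is symmetric about $0$, and $\Ex\xi^2=r^2/(2r-1)\le r$. Since $h(F)=r+\min\{\xi,0\}$, its variance is at most $\Ex\xi^2/2\le r/2$, and its mean is $r-\Ex\max\{\xi,0\}$.

Summing the identity
$$
(2j-r)\binom rj^2=r\binom{r-1}{j-1}^2-r\binom{r-1}{j}^2
$$
over $\lfloor r/2\rfloor<j\le r$ shows that $\Ex\max\{\xi,0\}=a_r$. The standard estimates $4^k/(2\sqrt k)\le\binom{2k}k\le4^k/\sqrt{\pi k}$ for $k\ge1$, together with $\binom{2k-1}{k}=\frac12\binom{2k}k$, give $\binom{r-1}{\lfloor r/2\rfloor}\ge2^{r-1}/\sqrt{2r}$ and then $a_r\ge\sqrt{\pi r}/8\ge\sqrt r/5$.
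\end{proof}

\begin{proposition}\label{prop-ball}
Put $n:=Nr$. There is a radius $t$ with $0\le t\le n-Na_r+3\sqrt n+2$ such that $\dens(\mcb(t))\ge\frac r2(n-\sqrt n)$.
\end{proposition}

\begin{proof}
For a uniformly random member $S$ of $\mcj(r,2r)^N$, the sum $\sum_kh(S_k)$ has mean $n-Na_r$ and variance at most $n/2$. Set $t_0:=n-Na_r+\sqrt n$. By Chebyshev's inequality, $\mcb(t_0)$ contains at least half of the product. The graph of the product is regular of degree $nr$, and the sum changes by at most $2$ along an edge. We can therefore apply Lemma \ref{lem-cutoff} with $L:=\lceil\sqrt n\,\rceil$, $V_i:=\mcb(t_0+2i)$, and $\delta:=nr$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
Set $r:=\omega-1$, $N:=\lfloor d/r\rfloor$, and $n:=Nr\le d$. Since $N\ge2000$, we have $4\sqrt N\le0.09N$ and $2\le0.001N$. By Lemma \ref{lem-moments},
$$
g:=Na_r-4\sqrt n-2\ \ge\ \sqrt r\Big(\frac N5-4\sqrt N-2\Big)\ \ge\ \frac{(N+1)\sqrt r}{10}\ \ge\ \frac{d}{10\sqrt r}.
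$$
Take $t$ from Proposition \ref{prop-ball}. Then $t\le n-\sqrt n-g<d$, so $s:=d-\lfloor t\rfloor$ is a positive integer and $s\ge d-n+\sqrt n+g$. We spend these $s$ unused dimensions on cliques, by setting
$$
\mcs:=\mcb(t)\times\mcj(1,\omega)^s .
$$
The graph of $\mcj(1,\omega)$ is a clique of size $\omega$ and density $r/2$, and $\omega(\mcb(t))\le r+1=\omega$. By Lemmas \ref{lem-product} and \ref{lem-ball}, the family $\mcs$ is isometric, $\omega(\mcs)=\omega$, and $\vcd(\mcs)\le\lfloor t\rfloor+s=d$. Finally,
$$
\dens(\mcs)\ge\frac r2\,(n-\sqrt n+s)\ge\frac r2\,(d+g)\ge d\Big(\frac r2+\frac{\sqrt r}{20}\Big).
$$
This proves Theorem \ref{thm-main}.

\begin{remark}
Letting $N\to\infty$ in Proposition \ref{prop-ball} gives $c_{r+1}\ge r^2/(2(r-a_r))$. By Stirling's formula, $a_r\sim\sqrt r/(2\sqrt\pi)$. Hence $c_\omega\ge\frac\omega2+\big(\frac1{4\sqrt\pi}-o(1)\big)\sqrt\omega$ as $\omega\to\infty$.
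\end{remark}

\subsection{Balanced subfamilies of powers}
If $G$ is a graph with vertex set $\mcf$, we regard its $N$th Cartesian power $G^N$ as a graph on $\mcf^N$.

\begin{proposition}\label{prop-balanced}
Let $\mcf$ be a set family and let $G$ be any graph with vertex set $\mcf$. There are subfamilies $\mct_N\subseteq\mcf^N$ such that, as $N\to\infty$,
\begin{itemize}
\item[(i)] $\mct_N$ induces in $G^N$ a subgraph of density at least $(\dens(G)-o(1))N$;
\item[(ii)] $\vcd(\mct_N)\le(\fvcd(\mcf)+o(1))N$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $n:=|\mcf|$ and $L:=\lceil\sqrt{2N}\,\rceil$. For $0\le i\le L$, let $V_i$ consist of the sequences $(S_1,\ldots,S_N)\in\mcf^N$ in which every member of $\mcf$ occurs at least $N/n-L-i$ times. In a uniformly random sequence, each of the $n$ counts has mean $N/n$ and variance at most $N/n$. By Chebyshev's inequality and the union bound, the sequence lies outside $V_0$ with probability at most $N/L^2\le1/2$.

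An edge of $G^N$ changes each count by at most one, so $V_i$ contains all neighbors of $V_{i-1}$. A sequence in $V_L$ has degree
$$
\sum_{k=1}^N\deg_G(S_k)\ge\Big(\frac Nn-2L\Big)\sum_{F\in\mcf}\deg_G(F)=2(N-2Ln)\dens(G).
$$
Let $\mct_N$ be the set $V_i$ supplied by Lemma \ref{lem-cutoff}. Then (i) holds.

To prove (ii), let $Y=(Y_1,\ldots,Y_N)$ be a largest set shattered by $\mct_N$. Each $Y_k$ belongs to $\sh(\mcf)$. Let $\lambda^{N}$ be the distribution of $Y_k$ for a uniformly random index $k$; the mean size of a set under $\lambda^N$ is $|Y|/N$.

Fix a nonempty $\mcw\subseteq\mcf$. Whenever $Y_k\notin\sh(\mcw)$, choose $P_k\subseteq Y_k$ that is not the trace on $Y_k$ of a member of $\mcw$. For the other indices, choose $P_k:=\varnothing$. Since $Y$ is shattered, some $S\in\mct_N$ satisfies $S_k\cap Y_k=P_k$ for all $k$. For this $S$, the relation $S_k\in\mcw$ implies $Y_k\in\sh(\mcw)$. As $S\in V_L$, it follows that
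$$
\lambda^{N}(\sh(\mcw))\ge\frac{|\mcw|}{n}-\frac{2L|\mcw|}{N}.
$$
Thus every limit point of the sequence $(\lambda^{N})$ is admissible. By compactness, $\limsup_N\vcd(\mct_N)/N\le\fvcd(\mcf)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-small}}
Let $\mcf$ be an even family with $\omega(\mcf)\le\omega$, and apply Proposition \ref{prop-balanced} with $G=\incgraph(\mcf)$. By Lemma \ref{lem-product}, the family $\mct_N$ is even, the subgraph it induces in $G^N$ is $\incgraph(\mct_N)$, and $\omega(\mct_N)\le\omega$. Hence $\dens(\mct_N)\le c_\omega\vcd(\mct_N)$. Dividing by $N$ and passing to the limit, we obtain
\begin{equation}\label{eq-improve}
\dens(\mcf)\le c_\omega\,\fvcd(\mcf).
\end{equation}
For $\mcf=\mcj(2,\omega+1)$, Example \ref{ex-pairs} now gives
$$
c_\omega\ge\frac{\omega^2(\omega+1)}{2(\omega^2+\omega-1)}=\frac\omega2\Big(1+\frac1{\omega^2+\omega-1}\Big).
$$
This proves Theorem \ref{thm-small}.

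\begin{remark}
Since $\fvcd\le\vcd$, the number $c_\omega$ is exactly the best constant in \eqref{eq-improve}. So the best linear bound on density is the same for the two dimensions, and each finite even family gives a lower bound on it through a linear program.
\end{remark}

\section{Proof of Theorem \ref{thm-upper}}

We first use \eqref{eq-weighted} to reduce the theorem to finding large matchings in random subgraphs of edge-colored bipartite graphs. We then give two estimates for these matchings. The second is much more precise, and applies when the graph is sparse compared with its maximum degree.

\subsection{Reduction to matchings}
Let $\mcs\subseteq2^X$ be even, with $\vcd(\mcs)\le d$ and $\omega(\mcs)\le\omega$, and let $\incgraph(\mcs)=(V,E)$. For $e\in X$, let $H_e$ be the spanning subgraph formed by the edges $SS'$ with $e\in S\triangle S'$. Color each such edge by the other element of $S\triangle S'$. The graph $H_e$ is bipartite, the edge-coloring is proper, and $\sum_e|E(H_e)|=2|E|$.

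\begin{lemma}\label{lem-He}
The graph $H_e$ has maximum degree at most $\omega-1$ and has an orientation with all out-degrees at most $d$.
\end{lemma}

\begin{proof}
A set $S$ and its neighbors in $H_e$ all differ from $S\triangle\{e\}$ in one element, so they form a clique of $\incgraph(\mcs)$. Since $\mcs$ is even, the map $S\mapsto S\setminus\{e\}$ is injective. It embeds $H_e$ in the 1-inclusion graph of a family of VC-dimension at most $d$. By Theorem \ref{thm-hlw}, every subgraph of $H_e$ has density at most $d$. For integer $d$, this is equivalent to the existence of the required orientation \cite{Hak}.
\end{proof}

Let $Z$ contain each element of $X$ independently with probability $q$. For a graph $H$ whose edges are colored by elements of $X$, call an edge {\it kept} if its color is in $Z$. Let $\nu_q(H)$ be the expected size of a largest matching of kept edges.

\begin{lemma}\label{lem-sampling}
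$(1-q)\sum_{e\in X}\nu_q(H_e)\le d\,|V|$.
\end{lemma}

\begin{proof}
Fix $Z$ and consider the family $\{S\setminus Z:S\in\mcs\}$, whose VC-dimension is at most $d$. Give its member $U$ the weight $w(U):=|\{S\in\mcs:S\setminus Z=U\}|$. If $e\notin Z$, each kept edge of $H_e$ projects to a pair $U,U'$ with $U\triangle U'=\{e\}$. At most $\min\{w(U),w(U')\}$ edges of a matching project to a given pair. By \eqref{eq-weighted}, the sizes of the largest matchings of kept edges in the graphs $H_e$, $e\notin Z$, sum to at most $d|V|$. Now take expectations. The event $e\notin Z$ is independent of the set of kept edges of $H_e$, because $e$ is not a color of $H_e$.
\end{proof}

\subsection{Matchings with randomly chosen colors}
In this subsection, $H$ is a properly edge-colored bipartite graph with $m$ edges and maximum degree at most $\omega$. The edges at any one vertex are thus kept independently. A {\it fractional matching} assigns nonnegative weights to edges, with total weight at most $1$ at each vertex. A bipartite graph has a matching whose size is at least the total weight of any fractional matching.

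\begin{lemma}\label{lem-general}
For $0<q\le1$, we have $\nu_q(H)\ge qm/(q\omega+\sqrt{q\omega}+1)$.
\end{lemma}

\begin{proof}
For a kept edge $uv$, let $B_u$ and $B_v$ count the other kept edges at its two ends. Giving it the weight $1/(1+\max\{B_u,B_v\})$ defines a fractional matching. Conditionally on $uv$ being kept, both $B_u$ and $B_v$ are binomial, with mean and variance at most $q\omega$. Hence
$$
\Ex\max\{B_u,B_v\}\le q\omega+\tfrac12\Ex|B_u-\Ex B_u|+\tfrac12\Ex|B_v-\Ex B_v|\le q\omega+\sqrt{q\omega}.
$$
By Jensen's inequality, each edge has expected weight at least $q/(q\omega+\sqrt{q\omega}+1)$.
\end{proof}

We will use the Chernoff bounds in the following form. Let $B$ be a sum of independent variables with values in $[0,1]$. If $\Ex B\ge\mu$, then $\Pr(B<\mu/2)\le \exp(-\mu/8)$. If $\Ex B\le\mu$, then $\Pr(B\ge3\mu/2)\le \exp(-\mu/12)$.

\begin{lemma}\label{lem-sparse}
Suppose that $H$ has an orientation with all out-degrees at most $\omega/40$. If $M\ge4$ and $q:=10M/\omega\le1$, then $\nu_q(H)\ge(1-21\exp(-M/24))\,m/\omega$.
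\end{lemma}

\begin{proof}
Choose a vertex set $C$ minimizing $\frac\omega4|C|+|E(H-C)|$. By minimality, $H-C$ has maximum degree at most $\omega/4$, and each $v\in C$ has at least $\omega/4$ neighbors outside $C$. For $v\in C$, let $I_v$ be the set of edges directed into $v$ from outside $C$. Then $|I_v|\ge\omega/4-\omega/40\ge\omega/5$. The number $n_v$ of kept edges in $I_v$ has mean at least $2M$, so $\Pr(n_v<M)\le \exp(-M/4)$.

Whenever $n_v\ge M$, give each kept edge of $I_v$ the weight $1/n_v$. Give each kept edge of $H-C$ the weight $1/(10M)=1/(q\omega)$, and give all remaining edges the weight $0$. No edge has weight above $1/M$, and the total weight at each vertex of $C$ is at most $1$. Since $m\le\omega|C|+|E(H-C)|$, the expected sum of all weights is at least
$$
(1-\exp(-M/4))\,|C|+\frac{|E(H-C)|}{\omega}\ge(1-\exp(-M/4))\,\frac m\omega .
$$

For $u\notin C$, let $\Lambda_u$ be the number of kept edges directed from $u$ to $C$, plus one tenth of the number of kept edges of $H-C$ at $u$. The total weight at $u$ is at most $\Lambda_u/M$, and $\Ex\Lambda_u\le q(\omega/40+\omega/40)=M/2$. Call $u$ {\it overloaded} if $\Lambda_u>M$. Condition on a given edge at $u$ being kept. For $u$ to be overloaded, the other edges must contribute more than $M-1\ge3M/4$ to $\Lambda_u$, which has probability at most $\exp(-M/24)$.

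Reset to $0$ the weights of all edges with an overloaded end. The result is a fractional matching of kept edges, and the expected loss is at most
$$
m\cdot q\cdot\frac1M\cdot2\exp(-M/24)=20\exp(-M/24)\,\frac m\omega .
$$
Subtracting this from the previous estimate proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm-upper}}
For (i), take $q:=\frac12\omega^{-1/3}$, so that $1/(1-q)\le1+\omega^{-1/3}$. Lemmas \ref{lem-He}, \ref{lem-sampling}, and \ref{lem-general} give
$$
\frac{2|E|}{d\,|V|}\le\frac{\omega+\sqrt{\omega/q}+1/q}{1-q}\le\omega+(1+\sqrt2)\,\omega^{2/3}+(2+\sqrt2)\,\omega^{1/3}+2\le\omega+8\omega^{2/3},
$$
where the last inequality uses $\omega\ge2$.

For (ii), set $K:=240\ln\omega+21$. Since $\omega\ge40d\ge40$, we have $256\le K\le250\ln\omega$. If $\omega<2K$, then $4\omega^{2/3}\le4(2K)^{2/3}\le K$, and (i) suffices. Otherwise, take $M:=24\ln\omega$, so that $q=240\ln\omega/\omega\le1/2$. By Lemmas \ref{lem-He}, \ref{lem-sampling}, and \ref{lem-sparse},
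$$
d\,|V|\ge(1-q)\Big(1-\frac{21}\omega\Big)\frac{2|E|}\omega\ge\Big(1-\frac K\omega\Big)\frac{2|E|}\omega .
$$
As $K/\omega\le1/2$, we conclude that $|E|/|V|\le\frac{d\omega}2(1+2K/\omega)=d(\frac\omega2+K)$. This proves Theorem \ref{thm-upper}.

\section{Final discussion}

For large $\omega$, the excess $f(d,\omega)/d-\omega/2$ changes its order of growth when $d$ is proportional to $\omega$. It lies between $0$ and $O(\log\omega)$ for $d\le\omega/40$, and between $\Omega(\omega^{1/2})$ and $O(\omega^{2/3})$ for $d\ge2000\,\omega$. We have not closed the gap in the second range. The exponent $2/3$ comes from balancing two relative losses: $q$ for deleting the elements of $Z$, and $1/\sqrt{q\omega}$ for the fluctuations of degrees in Lemma \ref{lem-general}. We know of no family for which both losses are necessary.

\begin{question}
Is $c_\omega=\frac\omega2+O(\sqrt\omega)$?
\end{question}

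The only clique number not covered by Theorem \ref{thm-small} is $\omega=2$. The graph of an even family is triangle-free exactly when, at every vertex $S$, the differences $S\triangle S'$ along the incident edges are pairwise disjoint. Each $H_e$ is then a matching, so Lemma \ref{lem-sampling} with $q=1/2$ gives $c_2\le2$. Example \ref{ex-block} gives $c_2\ge1$.

\begin{question}\label{q-triangle}
Is $c_2=1$? Equivalently, does Theorem \ref{thm-hlw} extend to triangle-free induced subgraphs of halved cubes?
\end{question}

Our last example shows that a positive answer cannot follow merely from the differences being disjoint and of size at most two.

\begin{example}
Let $\mcf$ consist of the ten subsets $A_i:=\{i,i+1\}$ and $B_i:=\{i,i+1,i+3\}$ of $\mathbb Z_5$. This is Warmuth's class; see \cite{DoFaSiZi}. Its 1,2-inclusion graph $G$ is the Petersen graph, with edges $A_iA_{i+1}$, $B_iB_{i+2}$, and $A_iB_i$. The differences at $A_0$ are $\{0,2\},\{1,4\},\{3\}$, and those at $B_0$ are $\{1,2\},\{0,4\},\{3\}$. By symmetry, the differences at every vertex are pairwise disjoint. No member contains a triple of consecutive elements, and every member meets each of the other triples. Thus $\vcd(\mcf)\le2$.

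Let $\lambda$ be admissible. A vertex and its three neighbors shatter no pair, so $\lambda_0+\lambda_1\ge2/5$. The subfamily $\{A_i,B_i\}$ shatters only $\varnothing$ and $\{i+3\}$, and summing \eqref{eq-admissible} over $i$ gives $5\lambda_0+\lambda_1\ge1$. Combining these inequalities with coefficients $3/4$ and $1/4$, we get $2\lambda_0+\lambda_1\ge11/20$. Hence $\fvcd(\mcf)\le29/20$, whereas $\dens(G)=3/2$.

Proposition \ref{prop-balanced} therefore yields, for arbitrarily large $d$, families of VC-dimension at most $d$ whose 1,2-inclusion graphs have spanning subgraphs of density at least $(\frac{30}{29}-o(1))\,d$ with pairwise disjoint differences at every vertex. This does not settle Question \ref{q-triangle}: since $\mcf$ is not even, one-element changes in two different blocks create further edges, and these subgraphs are not induced.
\end{example}

\end{document}
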